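# The Price of Bias in EF-BV: Tight Complexity, and No Speedup from Parallelism with the comp-(k,k′) Compressor

Claude

*Autonomous unpublished manuscript*

## Abstract

The EF-BV algorithm of Condat, Yi and Richtárik unifies DIANA and EF21. It accepts compressors with bias $\eta$ and variance $\omega$, and aims to exploit the smaller variance $\omega_{\rm av}$ that remains after averaging over $n$ workers. We determine how far its linear convergence guarantee can be improved. For condition number $\kappa$, its worst-case complexity under the best constant parameters is

$$\Theta\Big(\tau+\sqrt\kappa+\kappa\big(\eta+\eta^2\tau+\omega_{\rm av}\big)\Big)\log\frac1\epsilon,\qquad \tau=\frac1{1-\eta}+\frac{\omega}{(1-\eta)^2}.$$

The upper bound allows any convex regularizer and requires only the Kurdyka–Łojasiewicz condition. It improves the original guarantee polynomially when the bias is small. The lower bound shows that independent workers beyond the first $1/\eta^2$ bring at most a constant factor. This obstruction also occurs for the sparsifier comp-$(k,d/2)$ used in the original experiments. With that compressor, best-tuned EF-BV needs $\Theta(\kappa\frac dk\log\frac1\epsilon)$ iterations for every $n\ge3$, so it communicates as much as uncompressed gradient descent, up to a constant.

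## 1 Introduction

When many workers compress their messages independently, the random parts of their errors cancel in the average. The systematic parts need not cancel. Condat et al. (2022) proposed to measure the two parts separately, and designed EF-BV to tolerate the bias while benefiting from the cancellation. We study when these two goals are compatible.

**Problem.** We want to minimize

$$F=f+R,\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

where each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $R$ is proper, closed and convex. The solution set $X^\star$ is nonempty and $F^\star$ is the minimum. We assume the Kurdyka–Łojasiewicz (KŁ) condition: for some $\mu\in(0,L]$,

$$\|\nabla f(x)+v\|^2\ge2\mu\big(F(x)-F^\star\big)\quad\text{for all }x\text{ and }v\in\partial R(x). \tag{2}$$

We set $\kappa=L/\mu$. Condition (2) holds if $F$ is $\mu$-strongly convex. For proper closed convex $F$, it implies (Bolte et al., 2017, Theorem 5)

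$$F(x)-F^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2. \tag{3}$$

**Prior work: unbiased compressors.** With independent compressors, DIANA (Mishchenko et al., 2019) has complexity $O(\omega+\kappa(1+\omega/n))$. Here and below we omit the factor $\log\frac1\epsilon$. He, Huang and Yuan (2023) proved the lower bound $\Omega(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ for linear-span methods, and showed that ADIANA (Li et al., 2020) essentially attains it.

**Prior work: contractive compressors.** With contraction parameter $\alpha$, EF21 (Richtárik et al., 2021) has complexity $O(\kappa/\alpha)$. The best order over general methods is $\sqrt\kappa/\alpha$, up to logarithms (He et al., 2023). Berg Thomsen et al. (2025, 2026) gave tight analyses of error feedback and EF21. These results describe a compressor by one parameter, so they do not say how bias interacts with averaging.

**Motivation and challenge.** The guarantee of Condat et al. improves on that of EF21 by a factor of at most order $1/\eta$, however large $n$ is. At $\eta=0$, it is weaker than the known guarantee for DIANA, as they point out. This leaves three questions.

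*a. Is the limited benefit of large $n$ due to the analysis or to the algorithm?*

*b. Are the recommended scaling parameters the best ones?*

*c. Does a concrete sparsifier behave better than the worst member of its class?*

**Table 1.** Complexity of EF-BV. The first three rows assume $\omega_{\rm av}\le1\le\omega$. The last column is optimized over the stepsize.

| Setting | Upper bound of Condat et al. | Exact order (this paper) |
|---|---|---|
| $\eta\le\frac12$, recommended scaling | $\omega+\kappa(1+\eta\omega+\sqrt{\omega_{\rm av}}\,\omega)$ | $\omega+\kappa(1+\eta^2\omega+\omega_{\rm av})$ |
| $\eta\le\frac12$, best scaling | as above | $\omega+\sqrt\kappa+\kappa(\eta+\eta^2\omega+\omega_{\rm av})$ |
| $\eta>\frac12$, best scaling | $\kappa\omega/(1-\eta)^2$ | $\kappa\omega/(1-\eta)^2$ |
| comp-$(k,\lfloor d/2\rfloor)$, best scaling | $\kappa d/k$ | $\kappa d/k$ for every $n\ge3$ |

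**Contributions.**

1. We give a new analysis of EF-BV in which the term $\eta\omega\kappa$ becomes $\eta^2\omega\kappa$, and $\sqrt{\omega_{\rm av}}\,\omega\kappa$ becomes $\omega_{\rm av}\kappa$ (Theorem 1).
2. We prove matching lower bounds, which determine the complexity of best-tuned EF-BV in all four parameters $\kappa,\eta,\omega,\omega_{\rm av}$ (Theorem 2).
3. We show that with comp-$(k,k')$ and bias bounded away from zero, the full variance $\omega$ multiplies $\kappa$, for every tuning and every $n\ge3$ (Theorem 3).

## 2 Compressors and their properties

### 2.1 Bias, variance and average variance

We use the definitions of Condat et al. A random map $\mathcal C$ belongs to $\mathbb C(\eta,\omega)$, with $\eta\in[0,1)$ and $\omega\ge0$, if for all $x$

$$\|\mathbb E\mathcal C(x)-x\|\le\eta\|x\|,\qquad \mathbb E\|\mathcal C(x)-\mathbb E\mathcal C(x)\|^2\le\omega\|x\|^2.$$

Compressors $\mathcal C_1,\dots,\mathcal C_n$ have average variance $\omega_{\rm av}$ if for all $x_1,\dots,x_n$

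$$\mathbb E\Big\|\frac1n\sum_i\big(\mathcal C_i(x_i)-\mathbb E\mathcal C_i(x_i)\big)\Big\|^2\le\frac{\omega_{\rm av}}n\sum_i\|x_i\|^2. \tag{4}$$

We consider $\omega/n\le\omega_{\rm av}\le\omega$. Independent compressors satisfy (4) with $\omega_{\rm av}=\omega/n$. We write $\mathcal C\in\mathbb B(\alpha)$, with $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

### 2.2 Scaling

Let $\delta=1-\eta$, so that $\tau=1/\delta+\omega/\delta^2$. The recommended scaling parameters are

$$\lambda^\star=\min\Big(1,\frac{\delta}{\delta^2+\omega}\Big),\qquad \nu^\star=\min\Big(1,\frac{\delta}{\delta^2+\omega_{\rm av}}\Big).$$

We have $\tau/2\le1/(\lambda^\star\delta)\le\tau$. For $0<\lambda\le\lambda^\star$,

$$r:=(1-\lambda\delta)^2+\lambda^2\omega\le1-\lambda\delta,\qquad\lambda\omega\le\delta. \tag{5}$$

The bias–variance decomposition gives $\lambda\mathcal C\in\mathbb B(1-r)$. In particular, $\lambda^\star\mathcal C\in\mathbb B(1/\tau)$.

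### 2.3 The compressor comp-(k,k′)

This compressor (Barnes et al., 2020) selects $k'$ entries of largest magnitude, with ties broken arbitrarily. It keeps a uniformly random subset of $k$ of them, multiplied by $k'/k$. It belongs to $\mathbb C(\eta,\omega)$ with $\eta^2=1-k'/d$ and $\omega=k'/k-1$ (Condat et al., Appendix A.2). The case $k'=d$ is rand-$k$.

After scaling by $k/k'$, it retains in expectation at least a fraction $\frac k{k'}\cdot\frac{k'}d$ of the squared norm. The scaled compressor therefore belongs to $\mathbb B(k/d)$.

## 3 The algorithm EF-BV and its complexity

Given $\lambda,\nu\in(0,1]$ and $\gamma>0$, EF-BV iterates

$$\begin{aligned}d_i^t&=\mathcal C_i^t\big(\nabla f_i(x^t)-h_i^t\big),& h_i^{t+1}&=h_i^t+\lambda d_i^t,\\ g^{t+1}&=h^t+\nu d^t,& x^{t+1}&=\operatorname{prox}_{\gamma R}(x^t-\gamma g^{t+1}).\end{aligned}$$

Dropping the index $i$ denotes averaging over workers. Compressors are independent across iterations. The choices $\nu=\lambda$ and $\nu=1$ give EF21 and DIANA. The initialization is arbitrary, subject to $\partial R(x^0)\ne\emptyset$, a property that all later iterates have automatically.

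For a given problem, compressors and initialization, let

$$\rho=\limsup_{t\to\infty}\big(\mathbb E\operatorname{dist}(x^t,X^\star)^2\big)^{1/t}.$$

The *complexity* of the run is $1/(1-\rho)$ if $\rho<1$, and $+\infty$ otherwise. When finite, it is within $1$ of $1/\log(1/\rho)$, the asymptotic number of iterations per unit of $\log\frac1\epsilon$.

Fix $n,L,\mu,\eta,\omega,\omega_{\rm av}$. Let $T(\lambda,\nu,\gamma)$ be the supremum of the complexity over all admissible problems, compressors and initializations, and let

$$T^\star=\inf_{\lambda,\nu,\gamma}T(\lambda,\nu,\gamma).$$

We define $T^\star_{\rm comp}$ in the same way, with $d$ fixed and the compressors fixed to be independent copies of comp-$(k,k')$.

## 4 Linear convergence results

For large bias we use the following version of a known result (Condat et al., Theorem 2).

**Proposition 1.** *If $\lambda\mathcal C_i^t\in\mathbb B(\alpha)$, $\nu=\lambda$ and $\gamma=\alpha/(8L)$, the complexity is at most $1+64\kappa/\alpha$.*

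For small bias, much larger stepsizes are possible.

**Theorem 1.** *Let $\eta\le\frac12$, $0<\lambda\le\lambda^\star$ and $\lambda\le\nu\le1$. Set $\chi=\nu+\max(2-\nu/\lambda,0)^2$, and suppose that*

$$0<\gamma L\le\frac1{4\chi+10^4\,(\omega_{\rm av}+\eta^2/\lambda)}. \tag{6}$$

*Then the nonnegative Lyapunov function $\Psi^t$ defined in (15) satisfies*

$$\mathbb E\Psi^t\le\Big(1-\frac1{T_0}\Big)^t\Psi^0,\qquad T_0=\frac{14}\lambda+\frac{12}{\gamma\mu},$$

*and $\operatorname{dist}(x^t,X^\star)^2\le(4/\mu+2\gamma\nu/\lambda)\Psi^t$. In particular, $T(\lambda,\nu,\gamma)\le T_0$.*

**Remark 1 (choice of $\lambda,\nu,\gamma$).** Take

$$\lambda=\min\big(\lambda^\star/2,\ \eta+\kappa^{-1/2}\big),\qquad\nu=2\lambda,$$

and equality in (6). Then $\chi=2\lambda$ and $1/\lambda\le2\tau+\min(\sqrt\kappa,1/\eta)$. Hence

$$T_0=O\big(\tau+\sqrt\kappa+\kappa(\eta+\eta^2\tau+\omega_{\rm av})\big).$$

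We have not optimized the numerical constants.

**Remark 2 (origin of the term $\sqrt\kappa$).** Without compression and with $R=0$, EF-BV is the quasi-hyperbolic momentum method of Ma and Yarats (2019). The choice $\nu=\lambda$ is then the heavy-ball method, which does not accelerate in general (Goujaud et al., 2023). The choice $\nu=2\lambda$ gives $g^{t+1}=2h^{t+1}-h^t$, in the spirit of the gradient extrapolation of Lan and Zhou (2018).

Related phenomena are known in other settings. Nitanda (2014) obtained a rate analogous to our unbiased one for accelerated minibatch SVRG. Morin and Giselsson (2019) studied the counterpart of $\nu$ between SAG and SAGA. Kornilov et al. (2023) showed that acceleration can tolerate relative gradient errors of order $\kappa^{-1/2}$. Our errors are instead relative to the local residuals $\nabla f_i(x^t)-h_i^t$, which can be much larger than $\nabla f(x^t)$.

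## 5 Lower bounds and exact complexity

**Theorem 2.** *For all $n\ge2$, $\kappa\ge1$, $\eta\in[0,1)$, $\omega\ge0$ and $\omega_{\rm av}\in[\omega/n,\omega]$,*

$$T^\star=\Theta\big(\tau+\sqrt\kappa+\kappa(\eta+\eta^2\tau+\omega_{\rm av})\big),$$

*with absolute constants. The lower bound holds with $R=0$, $h_i^0=0$ and $\mu$-strongly convex quadratics $f_i$ in dimension at most two. The compressors can have the same law for all $i$ and $t$, and are independent if $\omega_{\rm av}=\omega/n$.*

The proof also gives the complexity for fixed scaling parameters.

**Corollary 1.** *In the setting of Theorem 2, let $\eta\le\frac12$, $\omega>0$ and $\lambda\le\lambda^\star$. If $2\lambda\le\nu\le1$ or $\nu\in\{\nu^\star,1\}$, then*

$$\inf_\gamma T(\lambda,\nu,\gamma)=\Theta\Big(\frac1\lambda+\kappa\Big(\nu+\omega_{\rm av}+\frac{\eta^2}\lambda\Big)\Big).$$

The compressors in Theorem 2 are chosen to be hard. In the next result, the compressor is prescribed.

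**Theorem 3.** *For every $\eta_0\in(0,1)$ there is $c>0$ with the following property. If $n\ge3$, $\kappa\ge1$, $1\le k\le k'\le d-2$ and $1-k'/d\ge\eta_0^2$, then*

$$c\,\frac{k'}k\,\kappa\le T^\star_{\rm comp}\le65\,\frac dk\,\kappa.$$

*The lower bound holds with $R=0$, $h_i^0=0$ and $\mu$-strongly convex quadratics $f_i$. In particular, for $d\ge3$ and $k'=\lfloor d/2\rfloor$, we have $T^\star_{\rm comp}=\Theta(\kappa d/k)$, uniformly in $n\ge3$.*

**Remark 3 (small bias).** Consider independent compressors with $\eta\le\frac12$ and $n\ge\kappa$. Theorem 2 gives $T^\star=O(\omega+\sqrt\kappa)$ if and only if $\eta=O(\kappa^{-1/2})$. In that regime, EF-BV matches the lower bound of He, Huang and Yuan (2023) for all linear-span methods, despite the bias and the regularizer.

**Remark 4 (number of useful workers).** If $n\ge1/\eta^2$, then $\omega/n\le\eta^2\tau$. Further workers therefore change $T^\star$ by at most a constant factor.

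The effect on sparsifiers can be large. Let $n\ge\kappa$ and $d/k\ge\sqrt\kappa$. Then rand-$k$ achieves complexity $O(d/k)$, while comp-$(k,\lfloor d/2\rfloor)$ requires $\Omega(\kappa d/k)$. Restricting the random choice to the larger half of the entries costs a factor of order $\kappa$ in the worst case.

**Remark 5 (scope).** Our lower bounds concern the worst-case mean-square rate of EF-BV with constant parameters. They do not exclude gains from parameter schedules, from other algorithms, or on particular datasets. Theorem 3 leaves a factor $d/k'$ open when $k'\ll d$.

### 5.1 Implications for EF21

If $\eta$ is bounded away from zero, Theorem 2 gives $T^\star=\Theta(\kappa\tau)$. EF21 already attains this order by Proposition 1. The same holds for comp-$(k,\lfloor d/2\rfloor)$ by Theorem 3. In these settings, no analysis or tuning can give EF-BV more than a constant worst-case advantage over EF21.

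### 5.2 Implications for DIANA

For $\eta\le\frac12$ and $\omega>0$, Corollary 1 shows that DIANA with $\lambda=\lambda^\star$ and its best stepsize has complexity

$$\Theta\big(\tau+\kappa(1+\omega_{\rm av}+\eta^2\tau)\big).$$

At $\eta=0$ this is the classical rate, now under (2). This closes the gap noted in Section 4.2 of Condat et al. The recommended pair $(\lambda^\star,\nu^\star)$ has the same complexity, and can be far from optimal. For example, take $\omega=\sqrt\kappa$ and $\eta=\omega_{\rm av}=\kappa^{-1/2}$. The original guarantee is of order $\kappa^{5/4}$, the recommended pair achieves order $\kappa$ at best, and Remark 1 achieves order $\sqrt\kappa$.

# Appendix

Auxiliary notation is local to each section. In one-step calculations, we omit the index $t$, mark time $t+1$ by a superscript $+$, and write $\Delta z=z^+-z$. Expectations in these calculations are conditional on the past.

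## A Proof of Proposition 1

We follow the EF21 argument used by Condat et al. Let $u=\nabla f(x)$ and $G=\frac1n\sum_i\|\nabla f_i(x)-h_i\|^2$. Since $g^+=h^+$, contractivity and Young's inequality give

$$\mathbb E\|u-g^+\|^2\le G,\qquad \mathbb EG^+\le\Big(1-\frac\alpha2\Big)G+\frac{2L^2}\alpha\mathbb E\|\Delta x\|^2.$$

The vector $-\Delta x/\gamma-g^+$ belongs to $\partial R(x^+)$. Using it with smoothness, and then in (2), we obtain from $\gamma L\le1/8$

$$F(x^+)\le F(x)+\frac\gamma2\|u-g^+\|^2-\frac7{16\gamma}\|\Delta x\|^2,$$

$$\frac{\gamma\mu}8\big(F(x^+)-F^\star\big)\le\frac\gamma8\|u-g^+\|^2+\frac3{16\gamma}\|\Delta x\|^2.$$

Add these inequalities and $2\gamma/\alpha$ times the bound on $\mathbb EG^+$. Since $4\gamma L^2/\alpha^2=1/(16\gamma)$,

$$\mathbb E\Big[\Big(1+\frac{\gamma\mu}8\Big)\big(F(x^+)-F^\star\big)+\frac{2\gamma}\alpha G^+\Big]\le F(x)-F^\star+\Big(1-\frac{3\alpha}{16}\Big)\frac{2\gamma}\alpha G.$$

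As $\gamma\mu/8=\alpha/(64\kappa)\le3\alpha/16$, the bracket contracts by the factor $(1+\alpha/(64\kappa))^{-1}$. We conclude by (3). ∎

## B Proof of Theorem 1

The proof controls the local residuals by the gap between $f$ and an average of its past tangents, as in Nesterov's estimate sequences. Set

$$\theta=\frac\lambda\nu,\qquad a=\frac1\theta-1,\qquad q=\frac1\lambda-1,\qquad c=2q-a,\qquad\sigma=\eta^2+\lambda\omega_{\rm av}.$$

Then $\lambda\le\theta\le1$ and $0\le a\le q\le c$. Condition (6) gives $\gamma L\chi\le1/4$ and $\gamma\sigma\le10^{-4}\lambda/L$.

**Averaged sequences.** Choose $v^0\in\partial R(x^0)$, and let $v^+=-\Delta x/\gamma-g^+\in\partial R(x^+)$. Starting from $y^0=x^0$, $w^0=v^0$ and $\zeta^0=h^0+v^0$, define

$$y^+=(1-\theta)y+\theta x^+,\qquad w^+=(1-\theta)w+\theta v^+,\qquad\zeta^+=(1-\theta)\zeta.$$

Let $p=h+w-\zeta$, so that $p^0=0$. Since $h^+=(1-\theta)h+\theta g^+$, we have $p^+=(1-\theta)p-\theta\Delta x/\gamma$. Induction, using $\theta a=1-\theta$, gives

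$$x=y-a\gamma p,\qquad s:=\Delta y=-\gamma p^+. \tag{7}$$

Let $\ell_i^0$ be the affine tangent of $f_i$ at $x^0$, and let

$$\ell_i^+=(1-\lambda)\ell_i+\lambda\big(f_i(x)+\langle\nabla f_i(x),\cdot-x\rangle\big).$$

Each $\ell_i$ is an affine minorant of $f_i$. Put $\hat h_i=\nabla\ell_i$, $e_i=h_i-\hat h_i$ and $u=\nabla f(x)$. We use the nonnegative quantities

$$\begin{aligned}Q&=f(y)-\ell(y),& D&=f(y)-f(x)-\langle u,y-x\rangle,\\ G&=\tfrac1n\textstyle\sum_i\|\nabla f_i(x)-h_i\|^2,& \hat G&=\tfrac1n\textstyle\sum_i\|\nabla f_i(x)-\hat h_i\|^2,\\ H&=\tfrac1n\textstyle\sum_i\|e_i\|^2,& Z&=\|e\|^2+\|\zeta\|^2/\nu^2,\end{aligned}$$

and $W=\|p^+\|^2+q\|\Delta p\|^2$.

**Compression errors.** A nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$. Apply this at $y$ to $f_i-\ell_i$, and to $f_i$ minus its tangent at $x$. This gives $\hat G\le4L(Q+D)$. Since $\sqrt G\le\sqrt H+\sqrt{\hat G}$,

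$$G\le\tfrac65H+24L(Q+D). \tag{8}$$

Let $\varepsilon_i=d_i-(\nabla f_i(x)-h_i)$. Then $e_i^+=(1-\lambda)e_i+\lambda\varepsilon_i$, and

$$\|\mathbb E\varepsilon\|^2\le\eta^2G,\qquad\mathbb E\|\varepsilon-\mathbb E\varepsilon\|^2\le\omega_{\rm av}G.$$

The bias–variance decomposition and convexity of the squared norm give

$$\mathbb EZ^+\le(1-\lambda)Z+\lambda\sigma G. \tag{9}$$

For the individual errors, (5) and $\eta\le\frac12$ give

$$\begin{aligned}\mathbb EH^+&\le\big((1-\lambda)\sqrt H+\lambda\eta\sqrt G\big)^2+\lambda^2\omega G\\ &\le rH+2\lambda(\eta+\lambda\omega)\sqrt{H\hat G}+\lambda^2(\eta^2+\omega)\hat G\\ &\le(1-\lambda/2)H+2\lambda\sqrt{H\hat G}+\lambda\hat G.\end{aligned}$$

Using $2\sqrt{H\hat G}\le H/4+4\hat G$, we obtain

$$\mathbb EH^+\le(1-\lambda/4)H+20\lambda L(Q+D). \tag{10}$$

**The regularizer.** Let $M^0=0$ and $M^+=(1-\theta)M+\langle\Delta w,s\rangle$. We claim that $M\ge0$ and

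$$R(z)\ge R(y)+\langle w,z-y\rangle-aM\quad\text{for all }z. \tag{11}$$

This is a form of the classical transportation formula for approximate subgradients. It holds at time $0$. Suppose it holds at time $t$. Take $z=x^+$ and add the inequality $R(y)\ge R(x^+)+\langle v^+,y-x^+\rangle$. We get

$$\langle\Delta w,s\rangle=\theta^2\langle v^+-w,x^+-y\rangle\ge-\theta^2aM=-\theta(1-\theta)M,$$

so $M^+\ge0$. Next, average (11) and the subgradient inequality at $x^+$, with weights $1-\theta$ and $\theta$. Convexity of $R$ and the identity

$$(1-\theta)\langle w,y\rangle+\theta\langle v^+,x^+\rangle=\langle w^+,y^+\rangle+a\langle\Delta w,s\rangle$$

give (11) at time $t+1$.

**Descent.** Let $A=\max(a,1)\le1/\lambda$. The point $y^+$ is the convex combination of $y$ and $y+As$ with weights $1-1/A$ and $1/A$. Bounding $f(y+As)$ by smoothness at $x$ and using (7), we find

$$f(y^+)\le f(y)+\langle u,s\rangle-\frac DA+\frac{L\gamma^2}{2A}\|(A-a)p^++a\Delta p\|^2.$$

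Since $a/\nu\le q$, Cauchy–Schwarz bounds the squared norm by $((A-a)^2+a\nu)W\le A\chi W$. Therefore

$$f(y^+)\le f(y)+\langle u,s\rangle-\lambda D+\gamma W/8.$$

We also have

$$R(y^+)\le(1-\theta)R(y)+\theta R(x^+)\le R(y)+\langle v^+,s\rangle,$$

$$\ell^+(y^+)=f(y)-(1-\lambda)Q-\lambda D+\langle\hat h^+,s\rangle.$$

Combining the last three displays gives

$$F(y^+)+Q^+\le F(y)+Q-\lambda(Q+D)+\frac\gamma4W+\langle2u+v^+-\hat h^+,s\rangle. \tag{12}$$

Substitute $u=h^++q\Delta h-\varepsilon$, $v^+=w^++a\Delta w$, $\hat h^+=h^+-e^+$ and $h=p-w+\zeta$. This yields

$$2u+v^+-\hat h^+=p^++2q\Delta p-c\Delta w-\xi,$$

where

$$\xi=(2-\lambda)\varepsilon-(1-\lambda)e+(2q\theta-1+\theta)\zeta.$$

By (7), the inner product in (12) equals

$$-\gamma W-\gamma q\big(\|p^+\|^2-\|p\|^2\big)-c\big(M^+-(1-\theta)M\big)+\gamma\langle\xi,p^+\rangle. \tag{13}$$

We now bound the last term. Note that $|2q\theta-1+\theta|\le2/\nu$. When pairing the centered part of $\varepsilon$ with $p^+$ in expectation, we may subtract the known vector $(1-\lambda)p$. Moreover,

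$$\|p^+-(1-\lambda)p\|^2=\|\lambda p^++(1-\lambda)\Delta p\|^2\le\lambda W.$$

Consequently,

$$\begin{aligned}\mathbb E\langle\xi,p^+\rangle&\le\Big(2\eta\sqrt G+2\sqrt{\lambda\omega_{\rm av}G}+\|e\|+\frac2\nu\|\zeta\|\Big)\sqrt{\mathbb EW}\\ &\le\tfrac14\mathbb EW+13(\sigma G+Z).\end{aligned} \tag{14}$$

**The Lyapunov function.** Define

$$\Psi=F(y)-F^\star+Q+cM+\Big(q+\frac12\Big)\gamma\|p\|^2+\frac{14\gamma}\lambda Z+\frac H{50L}. \tag{15}$$

Combine (9), (10) and (12)–(14), and use $W\ge\|p^+\|^2$ and $\theta\ge\lambda$:

$$\mathbb E\Psi^+-\Psi\le-\frac{3\lambda}5(Q+D)-\lambda cM-\frac\gamma2\|p\|^2-\gamma Z-\frac{\lambda H}{200L}+27\gamma\sigma G.$$

By (8), the last term is at most $0.00324\,\lambda H/L+0.0648\,\lambda(Q+D)$. Hence $\mathbb E\Psi^+\le\Psi-\Gamma$, where

$$\Gamma=\frac\lambda2Q+\lambda cM+\frac\gamma2\|p\|^2+\gamma Z+\frac{\lambda H}{600L}.$$

Evaluate $\ell\le f$ and (11) at the minimizer closest to $y$. This gives

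$$F(y)-F^\star\le Q+aM+\|\hat h+w\|\operatorname{dist}(y,X^\star).$$

Since $\hat h+w=p-e+\zeta$, inequality (3) and Young's inequality imply

$$F(y)-F^\star\le2Q+2cM+\frac6\mu\big(\|p\|^2+Z\big).$$

Inserting this in (15) and comparing coefficients gives $\Psi\le T_0\Gamma$. Thus $\mathbb E\Psi^+\le(1-1/T_0)\Psi$. Finally, (3) and (7) give

$$\operatorname{dist}(x,X^\star)^2\le2\operatorname{dist}(y,X^\star)^2+2a^2\gamma^2\|p\|^2\le(4/\mu+2a\gamma)\Psi.\qquad∎$$

## C Proof of Theorem 2 and Corollary 1

All examples in this section and the next have $R=0$, $h_i^0=0$ and minimizer $0$.

### C.1 Scalar examples

**Lemma 1.** *Let $n\ge2$, $x^0=1$ and $f_i(x)=\frac a2x^2+b_ix$, with $b=(1,-1,0,\dots,0)$. Let $\mathcal C_i^t(v)=c_i^tv$, where the $c_i^t$ are i.i.d. with mean $\bar c\in(0,1]$ and variance $\omega$. Suppose the complexity is at most $T<\infty$ for both $a=\mu$ and $a=L$. Put $\lambda'=\bar c\lambda$ and $\nu'=\bar c\nu$. Then:*

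*(a) $\gamma L\max(\lambda',\nu')<4$, and*

$$T\ge\max\Big(\frac1{4\gamma\mu},\ \frac{\sqrt\kappa}4,\ \frac1{2(\lambda'+\gamma\mu\nu')}\Big).$$

*(b) If $\omega>0$, then $\lambda\omega<4\bar c$ and $T\ge1/(2\lambda')$.*

*Proof.* (a) The pair $(\mathbb Ex^t,\mathbb Eh^t)$ starts at $(1,0)$ and evolves by the matrix

$$\begin{pmatrix}1-\gamma\nu'a&-\gamma(1-\nu')\\ \lambda'a&1-\lambda'\end{pmatrix}.$$

If $\nu'=1$, then $\mathbb Ex^t=(1-\gamma a)^t$. Hence $\gamma L<2$ and $1/T\le2\gamma\mu$, which imply (a).

Otherwise, $\sum_{t\ge0}\mathbb Ex^t\,z^{-t-1}=(z-1+\lambda')/P(z)$, where

$$P(z)=(z-1)(z-1+\lambda')+\gamma a\big(\nu'(z-1)+\lambda'\big).$$

There is no cancellation, since $P(1-\lambda')=\gamma a\lambda'(1-\nu')\ne0$. Thus both roots satisfy $|z_j|^2\le1-1/T$. The numbers $w_j=1-z_j$ then satisfy $|w_j|<2$ and $\operatorname{Re}w_j\ge1/(2T)$, and

$$w_1w_2=\gamma a\lambda',\qquad w_1+w_2=\lambda'+\gamma a\nu'.$$

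Taking $a=L$ gives the stepsize bound. Taking $a=\mu$ gives

$$\frac1{\gamma\mu}\le\frac1{w_1}+\frac1{w_2}\le4T,\qquad\frac1{4T^2}\le\gamma\mu\lambda'<\frac4\kappa,\qquad\frac1T\le\lambda'+\gamma\mu\nu'.$$

(b) Let $o_i=f_i'(x)-h_i$. Initially $o_1-o_2=2$, and

$$\begin{aligned}\mathbb E(o_1^+-o_2^+)^2&=(1-\lambda')^2(o_1-o_2)^2+\lambda^2\omega(o_1^2+o_2^2)\\ &\ge\big((1-\lambda')^2+\lambda^2\omega/2\big)(o_1-o_2)^2.\end{aligned}$$

The conditional variance of $x^+$ is at least $\gamma^2\nu^2\omega(o_1-o_2)^2/(2n^2)$. Hence $\rho\ge(1-\lambda')^2+\lambda^2\omega/2$, and $0<1/T\le2\lambda'-\lambda^2\omega/2$. ∎

### C.2 A divergent example in dimension two

**Lemma 2.** *Let $\sigma$ be either $\eta^2$ or $\lambda\omega_{\rm av}$. Suppose that $600/\kappa\le\sigma\le4$ and $\gamma L\ge600\lambda/\sigma$. Then $\sup_t\mathbb E\|x^t\|^2=\infty$ for some admissible compressors and $\mu$-strongly convex, $L$-smooth quadratics on $\mathbb R^2$. In the first case, the compressor is deterministic.*

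*Proof.* Set $a=\sigma L/300\in[2\mu,L/2]$ and $b=\sqrt{aL/8}$. Choose $s_i\in\{-1,0,1\}$ with sum zero and at most one zero entry, so that $\frac1n\sum_i|s_i|\ge2/3$. Let

$$f_i(x)=\frac12x^\top\begin{pmatrix}a&s_ib\\ s_ib&L/2\end{pmatrix}x.$$

The eigenvalues lie in $[\mu,L]$, because $(a-\mu)(L/2-\mu)\ge b^2$ and $(L-a)L/2\ge b^2$. Use the compressors

$$\mathcal C_i^t(v)=\big(v_1+c_i^t|v_2|,\ v_2\big).$$

In the first case, take $c_i^t=-\eta$. In the second, write $\omega_{\rm av}=\omega(\varrho+(1-\varrho)/n)$ with $\varrho\in[0,1]$. Take $(c_i^t)_i$ centered Gaussian, with variances $\omega$ and pairwise correlations $\varrho$. For real $u_i$ with mean $\bar u$ and mean square $\overline{u^2}$,

$$\mathbb E\Big(\frac1n\sum_ic_iu_i\Big)^2=\omega\varrho\,\bar u^2+\frac{\omega(1-\varrho)}n\overline{u^2}\ \in\ \big[\omega_{\rm av}\bar u^2,\ \omega_{\rm av}\overline{u^2}\big]. \tag{16}$$

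Both choices are therefore admissible.

Start from $(1,0)$. By induction, the second coordinates of the iterate and of the average control variate remain zero. We write $x,h$ for their first coordinates. The second coordinate of $h_i$ is $s_ib\bar x$, where $\bar x^0=0$. With $o=x-\bar x$ and $\varepsilon=b|o|\frac1n\sum_i|s_i|c_i$, the iteration becomes

$$\begin{aligned}\bar x^+&=\bar x+\lambda o,\\ h^+&=(1-\lambda)h+\lambda(ax+\varepsilon),\\ x^+&=x-\gamma\big((1-\nu)h+\nu(ax+\varepsilon)\big).\end{aligned}$$

Define

$$\psi=\frac{2\lambda}\gamma o-(1+\nu)a\bar x-(1-\nu)h,\qquad B=\frac{4\lambda}{\gamma(1+\nu)}+2a.$$

Then $\psi^0>0$, and substitution gives

$$\psi^+=(1+\lambda)\psi-\lambda(1+\nu)(Bo+\varepsilon).$$

The stepsize assumption reads $\gamma a\ge2\lambda$. Thus $B^2\le16a^2\le\frac49\sigma b^2$.

In the first case, $\varepsilon\le-B|o|$, so $\psi^+\ge(1+\lambda)\psi$.

In the second case, $\mathbb E\varepsilon=0$, and $\mathbb E\varepsilon^2\ge B^2o^2/\lambda$ by (16). With $z=\lambda(1+\nu)Bo$,

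$$\mathbb E(\psi^+)^2\ge\big((1+\lambda)\psi-z\big)^2+z^2/\lambda\ge(1+\lambda)\psi^2.$$

In both cases, $\psi^t$ is unbounded in mean square. If $x^t$ were bounded in mean square, the recursions would show in turn that $\bar x^t,o^t,\varepsilon^t,h^t$ and $\psi^t$ are bounded too. This is a contradiction. ∎

### C.3 Combining the bounds

The upper bound in Theorem 2 follows from Remark 1 if $\eta\le\frac12$. If $\eta>\frac12$, use Proposition 1 with $\lambda=\lambda^\star$ and $\alpha=1/\tau$.

For the lower bound, fix $\lambda,\nu,\gamma$, and suppose that all the examples used below have complexity at most $T<\infty$. Lemma 1(a) with $\bar c=1$ gives $\gamma L\max(\lambda,\nu)<4$ and

$$T\ge\frac{\sqrt\kappa}4,\qquad T\ge\frac1{4\gamma\mu}\ge\frac{\kappa\max(\lambda,\nu)}{16}. \tag{17}$$

Next take $\bar c=\delta$. If $\omega>0$, part (b) gives $\lambda\omega<4\delta$ and $T\ge1/(2\lambda\delta)$. If $\omega=0$, part (a) gives $T\ge1/(10\delta)$. In either case,

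$$\frac1{\lambda\delta}\ge\max\Big(\frac1\delta,\frac\omega{4\delta^2}\Big)\ge\frac\tau5,\qquad T\ge\frac\tau{10}. \tag{18}$$

Let $\sigma\in\{\eta^2,\lambda\omega_{\rm av}\}$, so that $\sigma\le4$. If $\sigma\kappa\ge600$, Lemma 2 and (17) give

$$T\ge\frac{\sigma\kappa}{2400\lambda}. \tag{19}$$

When $\omega>0$, (19) also holds for $\sigma\kappa<600$, because $T\ge1/(2\lambda)$. This proves $T=\Omega(\omega_{\rm av}\kappa)$, which is trivial when $\omega=0$. It remains to obtain the two bias terms.

*Case $\eta\le\frac12$.* If $\eta^2\kappa<600$, then $\eta\kappa+\eta^2\tau\kappa=O(\sqrt\kappa+\tau)=O(T)$. Otherwise, (18) and (19) give $T=\Omega(\eta^2\tau\kappa)$. Multiplying (19) by $T\ge\lambda\kappa/16$ gives $T^2=\Omega(\eta^2\kappa^2)$.

*Case $\eta>\frac12$.* It suffices to show that $T=\Omega(\kappa\tau)$. For $\kappa<2400$, this follows from (18). Otherwise, let $\mathcal C(v)=(v_1-|v_2|/2,v_2)$. The compressor $2\delta\mathcal C$ is admissible, since its relative error is at most $(1-2\delta)+\delta=\eta$. Running EF-BV with it is the same as running EF-BV with $\mathcal C$ and scaling parameters $2\delta\lambda,2\delta\nu$. Lemma 2 with $\sigma=1/4$ forces $\gamma L<4800\,\delta\lambda$. Now (17) and (18) give the claim. This proves Theorem 2.

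The lower bound in Corollary 1 consists of $T\ge1/(2\lambda)$, (17) and (19). The upper bound follows from Theorem 1. Indeed, $\chi=\nu$ if $\nu\ge2\lambda$. If $\nu\in\{\nu^\star,1\}$, then $\nu\ge\lambda$ and $\nu+\omega_{\rm av}\ge\frac12$, so $\chi\le2\le4(\nu+\omega_{\rm av})$. ∎

## D Proof of Theorem 3

The upper bound is Proposition 1 with $\lambda=k/k'$ and $\alpha=k/d$.

For the lower bound, we start from the pattern $(-3,2,2)$ of Beznosikov et al. (2020, Example 1), on which top-$1$ gradient descent without error feedback diverges. We add coordinates that fill the top-$k'$ set and cancel across workers. We then show that the instability survives random subsampling and error feedback when $\gamma L/\lambda$ is large. The argument is a stochastic version of Chetaev's instability method.

Throughout, $K$ denotes constants that depend only on $\eta_0$ and may change from line to line.

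### D.1 The problem

Let $m=\min(k',\lfloor(d-k')/2\rfloor)$. Then $m\ge1$ and $k'/m\le3/\eta_0^2$. Choose disjoint sets of coordinates $B_1,B_2,B_3$ of size $m$, and $B_0$ of size $k'-m$.

Let $\zeta=(6,-3,-3)$. For $j\in\{1,2,3\}$, define $a_j\in\mathbb R^d$ to be $-3$ on $B_j$, $2$ on the other two sets among $B_1,B_2,B_3$, $\zeta_j$ on $B_0$, and $0$ elsewhere. The set $J_j=B_j\cup B_0$ has size $k'$. The entries of $a_j$ have magnitude at least $3$ on $J_j$ and at most $2$ outside it.

Split the workers into three groups whose sizes $n_j$ differ by at most one. For worker $i$ in group $j$, put $\pi_i=n/(3n_j)\le2$ and

$$f_i(x)=\frac\mu2\|x\|^2+\frac{\sigma\pi_i}{2m}\langle a_j,x\rangle^2,$$

where $\sigma>0$ will be chosen later. These functions are $\mu$-strongly convex and $(\mu+K\sigma)$-smooth. Let $x^0$ be the indicator vector of $B_1\cup B_2\cup B_3$.

Set $\alpha=\sqrt{\gamma\lambda\sigma}$ and $\beta=\gamma\nu\sigma$. The matrix

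$$\Lambda=\begin{pmatrix}\beta&\alpha\\ \alpha&0\end{pmatrix}$$

has one negative eigenvalue and one positive eigenvalue $\vartheta$. The latter has eigenvector $(\vartheta,\alpha)$ and satisfies $\max(\alpha,\beta)\le\vartheta\le\alpha+\beta$.

**Lemma 3.** *There is $\epsilon\in(0,1/4)$, depending only on $\eta_0$, such that*

$$\max\big(\vartheta,\ \lambda/\vartheta,\ \mu/\sigma\big)\le\epsilon \tag{20}$$

*implies $\sup_t\mathbb E\|x^t\|=\infty$.*

### D.2 Proof of Lemma 3

**Reduction to three dimensions.** Define $\mathcal Av=(\langle a_j,v\rangle/m)_{j=1}^3$, so that $\|\mathcal Av\|\le K\|v\|_1/m$. Put

$$y=\mathcal Ax,\qquad p=-\frac\gamma\alpha\mathcal Ah,\qquad D=\frac1\sigma\mathcal Ad^t.$$

Then

$$y^+=y+\alpha p-\beta D,\qquad p^+=p-\alpha D. \tag{21}$$

Worker $i$ in group $j$ compresses $b_i+e_i$, where $b_i=\sigma\pi_iy_ja_j$ and $e_i=\mu x-h_i$. Let

$$E=\frac1{\sigma mn}\sum_i\|e_i\|_1.$$

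Let $J$ be the top-$k'$ set selected by this worker, and let $\Omega\subset J$ be its random subset. We write $v|_J$ for the vector $v$ with its entries outside $J$ set to zero. Then

$$d_i=\frac{k'}k\,b_i|_\Omega+\frac{k'}k\,e_i|_\Omega. \tag{22}$$

The first term always has $\ell_1$ norm at most $k'\|b_i\|_\infty\le K\sigma m\|y\|$, and its mean given $J$ is $b_i|_J$. The second term has expected $\ell_1$ norm at most $\|e_i\|_1$.

To compare $J$ with $J_j$, pair each $l\in J_j\setminus J$ with a distinct $l'\in J\setminus J_j$. The ranking gives $|b_{il'}+e_{il'}|\ge|b_{il}+e_{il}|$, while $|b_{il'}|\le\frac23|b_{il}|$. Hence

$$|e_{il}|+|e_{il'}|\ge|b_{il}|-|b_{il'}|\ge\tfrac15\big(|b_{il}|+|b_{il'}|\big).$$

Summing over the pairs gives $\|b_i|_J-b_i|_{J_j}\|_1\le5\|e_i\|_1$.

The average of the vectors $b_i|_{J_j}$ over all workers is $\frac\sigma3\sum_jy_j\,a_j|_{J_j}$. Its image under $\mathcal A/\sigma$ is $Ny$, where

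$$N=5I-2\mathbf 1\mathbf 1^\top+\frac{k'-m}{3m}\zeta\zeta^\top.$$

Centering the first term in (22), we therefore obtain

$$D=Ny+\xi+\xi',\qquad\mathbb E\xi=0,\qquad\|\xi\|\le K\|y\|,\qquad\mathbb E\|\xi'\|\le KE. \tag{23}$$

We have $N\mathbf 1=-\mathbf 1$, and the other two eigenvalues of $N$ lie in $[5,K]$.

**The unstable coordinate.** Write $Y=(y,p)$, and use the inner-product norm

$$\|Y\|_N^2=y^\top|N|y+\|p\|^2,\qquad |N|=(N^2)^{1/2}.$$

It is equivalent to the Euclidean norm within a factor $K$. Let $y_0,p_0$ be the coordinates of $y,p$ along $\mathbf 1/\sqrt3$, and define

$$\psi(Y)=\frac{\vartheta y_0+\alpha p_0}{\sqrt{\vartheta^2+\alpha^2}},\qquad\mathcal LY=(\alpha p-\beta Ny,\ -\alpha Ny).$$

Then $|\psi|\le\|Y\|_N$ and $\|\mathcal LY\|_N\le K\vartheta\|Y\|_N$.

On $(y_0,p_0)$, the map $\mathcal L$ acts as $\Lambda$. Thus $\psi(\mathcal LY)=\vartheta\psi(Y)$, and these coordinates contribute at most $\vartheta\psi^2$ to $\langle Y,\mathcal LY\rangle_N$. The components orthogonal to $\mathbf 1$ contribute $-\beta\|Ny_\perp\|^2\le0$. Hence $\langle Y,\mathcal LY\rangle_N\le\vartheta\psi^2$.

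From (21), (23) and Jensen's inequality, we get

$$\mathbb E\psi^+\ge(1+\vartheta)\psi-K\vartheta E, \tag{24}$$

$$\begin{aligned}\mathbb E\|Y^+\|_N&\le\big((1+K\vartheta^2)\|Y\|_N^2+2\vartheta\psi^2\big)^{1/2}+K\vartheta E\\ &\le(1+K\vartheta^2)\|Y\|_N+\vartheta|\psi|+K\vartheta E.\end{aligned} \tag{25}$$

**The perturbation.** Put

$$H=\frac\vartheta{\lambda\sigma mn}\sum_i\|h_i\|_1,\qquad X=\frac{\|x\|_1}m,\qquad S=H+\frac X8.$$

By (20), $E\le(\lambda/\vartheta)H+(\mu/\sigma)X\le8\epsilon S$. By (22),

$$U:=\frac1{\sigma mn}\sum_i\mathbb E\|d_i\|_1\le K\|Y\|_N+E.$$

The updates of $h_i$ and $x$ give

$$\mathbb EH^+\le H+\vartheta U,\qquad\mathbb EX^+\le X+\frac{\alpha^2}\vartheta H+\beta U.$$

Since $\alpha,\beta\le\vartheta$,

$$\mathbb ES^+\le(1+\vartheta/8)S+K\vartheta\big(\|Y\|_N+E\big). \tag{26}$$

**Growth.** Define

$$V=\psi-\tfrac12\|Y\|_N-\sqrt\epsilon\,S.$$

Initially $y=\mathbf 1$ and $p=0$. Thus $\psi\ge\sqrt{3/2}$, $\|Y\|_N=\sqrt3$ and $S=3/8$, which gives $V^0>0$.

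Whenever $V>0$, we have

$$\psi>0,\qquad\|Y\|_N\le2\psi,\qquad\sqrt\epsilon\,S\le\psi,\qquad E\le8\sqrt\epsilon\,\psi.$$

On this event, (24)–(26) and $\vartheta\le\epsilon$ yield

$$\mathbb EV^+-V\ge\vartheta\psi\Big(1-\frac12-\frac18-K\sqrt\epsilon\Big).$$

The constant $K$ does not depend on $\epsilon$. Choose $\epsilon$ so that $K\sqrt\epsilon\le1/8$. Since $\psi\ge V$, we obtain $\mathbb EV^+\ge(1+\vartheta/4)V$ whenever $V>0$. Taking positive parts and iterating gives

$$\mathbb E|\psi^t|\ge\mathbb E\max(V^t,0)\ge(1+\vartheta/4)^tV^0. \tag{27}$$

Suppose that $\mathbb E\|x^t\|$ were bounded. The inequality

$$\mathbb E\|h_i^+\|_1\le(1+\lambda)\|h_i\|_1+\lambda\|\nabla f_i(x)\|_1$$

would give $\mathbb E\|h_i^t\|_1=O((1+\lambda)^t)$, and hence $\mathbb E|\psi^t|=O((1+\lambda)^t)$. This contradicts (27), because $\lambda\le\epsilon\vartheta<\vartheta/4$. ∎

### D.3 End of the proof

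Fix $\lambda,\nu,\gamma$, and suppose that all the examples used below have complexity at most $T<\infty$.

First take $f_i(x)=\frac a2\|x\|^2+b_ix_1$, with the scalars $a,b_i$ of Lemma 1, and let $x^0$ be the first basis vector. All vectors in the run are supported on the first coordinate. On such vectors, comp-$(k,k')$ acts as a random multiplier with mean $1$ and variance $\omega=k'/k-1$. Lemma 1, together with $\lambda\le1$ and $T\ge1$, gives

$$\gamma L\max(\lambda,\nu)<4,\qquad T\ge\frac1{4\gamma\mu},\qquad\lambda\le\frac{5k}{k'},\qquad T\ge\frac{k'}{10k}. \tag{28}$$

Now take $\sigma=c_0L$ in Section D.1. Choose $c_0>0$, depending only on $\eta_0$, so that $2\sqrt{c_0}+4c_0\le\epsilon$ and the functions $f_i$ are $(\mu+L/2)$-smooth.

If $\kappa<1/(c_0\epsilon)$, the last inequality in (28) proves the theorem. Otherwise, the functions are $L$-smooth and $\mu/\sigma\le\epsilon$. By (28), we also have $\vartheta\le\alpha+\beta\le\epsilon$. Since $T<\infty$, Lemma 3 forces

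$$\lambda>\epsilon\vartheta\ge\epsilon\sqrt{\gamma\lambda c_0L}.$$

Thus $\gamma L<\lambda/(c_0\epsilon^2)$, and (28) gives

$$T\ge\frac1{4\gamma\mu}\ge\frac{c_0\epsilon^2}4\cdot\frac\kappa\lambda\ge\frac{c_0\epsilon^2}{20}\cdot\frac{k'}k\,\kappa.\qquad∎$$
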